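\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\quad}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Which designs give the optimal rate of convergence for nearest neighbor estimators?}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
We study the expected $L_2$ error of the $k$ nearest neighbor estimator for a $(p,C)$-smooth regression function, $p>1$, with bounded gradient and bounded conditional variance.
Ayano proved that the optimal rate $n^{-2p/(2p+d)}$ is attained when $p\le1.5$ and the input is uniform on $[0,1]^d$.
We consider every bounded, compactly supported input density $f$ that gives mass of order $r^d$ to small balls of radius $r$ centered in its support.
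For these densities we show that some choice of $k$ attains the optimal rate if and only if $\|f(\cdot+v)-f\|_{L_2(\R^d)}=O(\|v\|^{p-1})$.
For a uniform density in this class and $p=1.5$, the condition says that the support has finite perimeter.
We also treat densities that vanish like a power of the distance to the boundary of a convex body.
For them the same estimator stays optimal beyond $p=1.5$ when $d\ge4$, and up to $p=2$ when $d\ge5$ and the power is large enough.
\end{abstract}

\section{Introduction}
Suppose that we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ in $\R^d\times\R$.
The best predictor of $Y$ under squared loss is the regression function $m(x):=\E(Y|X=x)$.
The quality of an estimator $m_n$ is measured by the expected $L_2$ error
\[R(m_n):=\E\int(m_n(x)-m(x))^2\,\mu(dx),\]
where $\mu$ is the distribution of $X$.

For $x\in\R^d$, let $(X_{i,x},Y_{i,x})$ be the observation whose input is the $i$-th closest to $x$, ties being broken by the index.
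The $k$-NN (nearest neighbor) estimator is
\[m_n(x)=\frac1k\sum_{i=1}^kY_{i,x},\qquad 1\le k\le n.\]

Write $p=q+r$ with an integer $q\ge0$ and $0<r\le1$.
A function on $\R^d$ is $(p,C)$-smooth if all its partial derivatives of order $q$ exist and are H\"older continuous with exponent $r$ and constant $C$.

By a \emph{design} we mean a probability measure $\mu$ with compact support $S$ and bounded density $f$.
We regard $f$ as a function on all of $\R^d$ which vanishes outside $S$, and we write $D$ for the diameter of $S$.
A design is \emph{regular} if there is $a>0$ such that
\begin{equation}
\mu(B(x,r))\ge ar^d\qquad(x\in S,\ 0<r\le D),\label{reg}
\end{equation}
where $B(x,r)$ is the closed Euclidean ball.
This is a form of the usual strong density assumption (Audibert and Tsybakov, 2007).
It requires no continuity of $f$ and no smoothness of the boundary of $S$.

For $p>1$ and $C,L,\sigma>0$, the class $\mathcal D_\mu(p,C,L,\sigma)$ consists of the distributions of $(X,Y)$ with the following properties:
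\begin{itemize}
\item[(I)] $X$ has distribution $\mu$;
\item[(II)] ${\bf Var}(Y|X=x)\le\sigma^2$;
\item[(III)] $m$ is $(p,C)$-smooth and $\|\nabla m\|\le L$ on $S$.
\end{itemize}

The benchmark for this smoothness is the optimal rate $n^{-2p/(2p+d)}$ of Stone (1982).
Ayano (2011a) proved that the $k$-NN estimator attains it for $1<p\le1.5$ when $\mu$ is uniform on $[0,1]^d$, and left open what happens for other distributions of $X$.
(The bound $L$ is not in the statement of that theorem, but its proof uses $L$ and its constant depends on $L$. This is unavoidable, because the error for $m(x)=Lx^{(1)}$ grows like $L^2$.)

We answer the question for all regular designs.
The optimal rate is attainable exactly when $f$ has smoothness $p-1$ in the $L_2(\R^d)$ sense (Theorem 1).
This one condition covers both the roughness of $f$ inside $S$ and the geometry of the boundary.
It also explains the number $1.5$: the jump of $f$ at the boundary limits its $L_2$ smoothness to $1/2$.
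We then consider densities that vanish like a power at the boundary of a convex body.
For them we find the threshold that replaces $1.5$ in the range $1<p<2$, and it exceeds $1.5$ whenever $d\ge4$ (Theorem 2).

We use the following notation.
The Euclidean norm is $\|\cdot\|$, the coordinates of $x$ are $x^{(i)}$, and $\|\cdot\|_q$ is the norm of $L_q(\R^d)$.
Lebesgue measure is $\vol$, and $\nu_d:=\vol(B(0,1))$.
The Fourier transform $\hat f$ is normalized so that $\|\hat f\|_2=\|f\|_2$ and $\widehat{\nabla g}=i\xi\hat g$.
We write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends only on $d,\mu,p,C,L,\sigma$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

\section{Related Work}
The following results are closest to ours.
\begin{itemize}
\item For $p\le1$ and $d>2p$, the $k$-NN estimator attains the optimal rate for every bounded $X$ (see Gy\"orfi et al., 2002, Chapter 6).
\item For the uniform design on the cube, it attains this rate for $1<p\le1.5$ (Ayano, 2011a), as conjectured by Gy\"orfi et al.\ (2002). It does not for $p>1.5$ (Gy\"orfi et al., 2002; Ayano, 2011b).
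\item In their study of matching estimators, Viel et al.\ (2025) bound the mean displacement of a nearest neighbor by using the symmetry of spheres. They assume that the density is positive and Lipschitz on its support, and they impose geometric conditions on the boundary. Our upper bounds use the same cancellation, which also underlies Ayano's proof.
\item Chaudhuri and Dasgupta (2014) and Zhao and Lai (2019) assume directly that the $\mu$-average of $m$ over $B(x,r)$ is close to $m(x)$. Zhao and Lai obtain the rate $n^{-4/(4+d)}$ when the difference is uniformly $O(r^2)$, under further mass and tail conditions. For the designs of Theorem 2, this uniform bound fails at the boundary even for linear $m$.
\end{itemize}
To our knowledge, no necessary and sufficient condition on the design was known for $p>1$. Table 1 compares the results.

\begin{center}
Table 1: when the $k$-NN estimator attains $n^{-2p/(2p+d)}$, $p>1$

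\vspace{1ex}
\begin{tabular}{lll}\hline
design & exact condition & source\\ \hline
uniform on $[0,1]^d$ & $p\le1.5$ & Ayano (2011a,b)\\
any regular design & $\|f(\cdot+v)-f\|_2=O(\|v\|^{p-1})$ & Theorem 1\\
power $\alpha$ on a convex body & $p\le\frac{d(\alpha+3)}{2(\alpha+d)}$ (for $p<2$) & Theorem 2\\ \hline
\end{tabular}
\end{center}

The main work is the proof of necessity, and it borrows two objects from geometric inference.
One is the distance to a measure of Chazal et al.\ (2011), whose gradient is given by a local center of mass.
The other is the density estimate that Biau et al.\ (2011) built from this distance.
We use averaged versions of both to turn a small regression bias into a smooth approximation of $f$.
The argument then proceeds in the manner of the inverse theorems of approximation theory.
That a jump across a smooth boundary has $L_2$ smoothness $1/2$ is classical; Delyon and Portier (2016) use this fact in kernel smoothing.

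\section{Main Result}
Fix $C,L,\sigma>0$. For the $k$-NN estimator $m_n$ and for $t>0$, put
\[R_{n,k}:=\sup_{(X,Y)\in\mathcal D_\mu(p,C,L,\sigma)}R(m_n),\qquad
\omega(t):=\sup_{\|v\|\le t}\|f(\cdot+v)-f\|_2 .\]

\head{Theorem 1}
Let $d\ge1$, let $\mu$ be a regular design, and let $p>1$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $R_{n,k}=O(n^{-2p/(2p+d)})$ for $k=\lfloor n^{2p/(2p+d)}\rfloor$.
\item[(b)] $\min_{1\le k\le n}R_{n,k}=O(n^{-2p/(2p+d)})$.
\item[(c)] $\omega(t)=O(t^{p-1})$ as $t\to0$.
\end{itemize}
If $p>1.5$, all three are false.

\medskip
For $1<p\le1.5$, condition (c) says that $f$ belongs to the Nikolskii--Besov space $B^{p-1}_{2,\infty}(\R^d)$.

\head{Corollary}
\begin{itemize}
\item[(i)] If a regular design is uniform on $S$, then (a) holds for $p=1.5$ if and only if $S$ has finite perimeter.
\item[(ii)] Let $\mu$ be regular and $1<p\le1.5$. Then (a) holds if $f$ has bounded variation on $\R^d$. It also holds if $S$ has finite perimeter and $f|_S$ is H\"older continuous with exponent $p-1$.
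\item[(iii)] There is a continuous density on $[0,1]^d$, with values in $[1/2,3/2]$, for which (b) fails for every $p>1$.
\item[(iv)] There is a regular uniform design such that, for every $p>1$ and $n\ge2$,
\[\min_kR_{n,k}\gtrsim n^{-2/(2+d)}(\log n)^{-2}.\]
\end{itemize}

Ayano's theorem is the case $f=1_{[0,1]^d}$ of (ii).
Part (iii) shows that it does not extend to all designs, even to those with a positive continuous density on the cube.
In (iv), no amount of smoothness improves the rate for $p=1$ by more than a logarithmic factor.

The next theorem concerns designs that are not regular.

\head{Theorem 2}
Let $S$ be compact and convex with nonempty interior, and let $\tau(x)$ be the distance from $x$ to $\R^d\setminus S$.
Let $\mu$ have density $f=\phi\,\tau^\alpha$, where $\alpha>0$ and $\phi$ is a Lipschitz function lying between two positive constants. Put
\[p^*:=\frac{d(\alpha+3)}{2(\alpha+d)}.\]
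Let $1<p\le2$, and exclude the case $p=p^*=2$. Then each of (a) and (b) is equivalent to $p\le p^*$.

\medskip
We have $p^*>1.5$ for all $d\ge4$, and $p^*>2$ if $d\ge5$ and $\alpha>d/(d-4)$.
In the latter case the ordinary $k$-NN estimator attains $n^{-4/(4+d)}$ for $p=2$.
For $d\le2$ we have $p^*<1.5$, although $f$ is Lipschitz on $\R^d$ when $\alpha\ge1$.
So regularity cannot be dropped from Theorem 1.

No estimator has a better rate for the designs of these theorems.
For small $\varepsilon$, each of them admits of the order of $\varepsilon^{-d}$ disjoint balls $B(x_i,2\varepsilon)$ with $\mu(B(x_i,\varepsilon))\asymp\varepsilon^d$.
The standard lower bound argument (Gy\"orfi et al., 2002, Chapter 3) applies to bumps of height of order $\varepsilon^p$ on these balls, with $\varepsilon=n^{-1/(2p+d)}$.
Our proofs do not use this remark.

\section{Proof of Theorem 1}
Put
\[h:=(k/n)^{1/d},\qquad F_x(r):=\mu(B(x,r)),\qquad\delta(x):=\min_{z\in S}\|x-z\|.\]
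Let $I$ be uniform on $\{1,\dots,k\}$ and independent of the data. For all $x\in\R^d$, define
\[V_x:=X_{I,x}-x,\qquad\beta(x):=\E V_x,\qquad T_{n,k}:=\int\|\beta(x)\|^2\mu(dx).\]
Thus $\beta^{(i)}$ is the bias of the estimator for $m(x)=x^{(i)}$.
The claims below are proved in the Appendix.

\head{Claim 1}
There is a probability density $w=w_{n,k}$ on $[0,1]$, satisfying
\begin{equation}
w(u)\le5h^{-d}\exp\{-u/(2h^d)\},\label{w}
\end{equation}
with the following properties.
For every design and every $x\in\R^d$, the vector $V_x$ has density $w(F_x(\|v\|))f(x+v)$, and $F_x(\|V_x\|)$ has density $w$.
If the design is regular, then
\begin{equation}
\E\|V_x\|^\gamma\asymp(h+\delta(x))^\gamma\qquad(x\in\R^d,\ 1\le\gamma\le4).\label{mom}
\end{equation}

\head{Claim 2}
For every design,
\begin{align}
R_{n,k}&\gtrsim k^{-1}+T_{n,k}&&(p>1),\label{low}\\
R_{n,k}&\lesssim k^{-1}+T_{n,k}+\int\E\|V_x\|^{2p}\mu(dx)&&(1<p\le2).\label{up}
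\end{align}
If the design is regular and $1<p\le2$, then
\begin{equation}
R_{n,k}\asymp k^{-1}+T_{n,k}+h^{2p}.\label{two}
\end{equation}

\head{Claim 3}
For a regular design there is $M\ge1$ such that, for all $n$, $k$ and $t\ge Mh$,
\[t\lesssim\vol\{x:t\le\delta(x)\le2t\}\lesssim(t/h)^d\,h^{-2}\,T_{n,k}.\]

\head{Proof that (c) implies (a), and the case $p>1.5$.}
Let $x\in S$. The function $v\,w(F_x(\|v\|))$ is odd in $v$, and $f(x+v)=0$ for $\|v\|>D$. Hence Claim 1 gives
\begin{equation}
\beta(x)=\int_{\|v\|\le D}v\,w(F_x(\|v\|))\{f(x+v)-f(x)\}\,dv.\label{odd}
\end{equation}
We apply (\ref{reg}), (\ref{w}), the boundedness of $f$ and Minkowski's inequality.
Since $\omega(\lambda h)\le(1+\lambda)\omega(h)$, we get
\[T_{n,k}^{1/2}\lesssim\int\|v\|\,h^{-d}\exp\{-a\|v\|^d/(2h^d)\}\,\omega(\|v\|)\,dv\lesssim h\,\omega(h).\]
Together with Claim 3 for $t=Mh$, this shows
\begin{equation}
h^3\lesssim T_{n,k}\lesssim h^2\omega(h)^2.\label{T}
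\end{equation}
In particular $\omega(h)\gtrsim h^{1/2}$, and (\ref{low}) gives
\[R_{n,k}\gtrsim(nh^d)^{-1}+h^3\gtrsim n^{-3/(3+d)}.\]
So (a), (b) and (c) all fail for $p>1.5$.

From now on let $s:=p-1\in(0,1/2]$.
Under (c), the bounds (\ref{two}) and (\ref{T}) give $R_{n,k}\lesssim k^{-1}+(k/n)^{2p/d}$, and (a) follows.
Clearly (a) implies (b).

\head{Proof that (b) implies (c).}
Let $f_r(x):=F_x(r)/(\nu_dr^d)$ be the average of $f$ over $B(x,r)$.
Then $\widehat{f_r}(\xi)=\chi(r\xi)\hat f(\xi)$, where $\chi$ is the characteristic function of the uniform distribution on $B(0,1)$. We have
\begin{equation}
|\chi(\xi)-1|\le\|\xi\|,\qquad|\chi(\xi)|\lesssim\|\xi\|^{-1};\label{chi}
\end{equation}
for the second bound, integrate first along lines parallel to $\xi$.
With $\kappa(t):=\min\{t^2,t^{-2}\}$, define
\[A(h):=\int\kappa(h\|\xi\|)\,|\hat f(\xi)|^2d\xi,\qquad
\Gamma(h):=\int_{\R^d\setminus S}(1+\delta(x)/h)^{-2d}dx.\]

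\head{Claim 4}
For a regular design and any $n,k$, there is a locally Lipschitz function $g\in L_2(\R^d)$ such that
\[h^2\|\nabla g\|_2^2\lesssim h^{-2}T_{n,k}+\Gamma(h),\qquad\|g-f_h\|_2^2\lesssim A(h)+\Gamma(h).\]

The error $A(h)$ depends on the unknown smoothness of $f$.
However, it is concentrated on frequencies of order $1/h$, and this will let us absorb it after summing over scales.

Assume (b), and for each $n$ choose $k$ to minimize $R_{n,k}$.
By (\ref{two}), each of $(nh^d)^{-1}$, $h^{2p}$ and $T_{n,k}$ is $\lesssim n^{-2p/(2p+d)}$. Therefore
\[h\asymp n^{-1/(2p+d)},\qquad h^{-2}T_{n,k}\lesssim h^{2s}.\]
Take the sample sizes $n_j:=\lceil K2^{j(2p+d)}\rceil$, $j\ge0$, and write $h_j$, $T_j$, $g_j$ for the corresponding $h$, $T_{n,k}$, $g$.
If the constant $K$ is large enough, then
\begin{equation}
2^{-j}\lesssim h_j\le\frac{2^{-j}}{2M},\qquad h_j^{-2}T_j\lesssim4^{-js}\qquad(j\ge0).\label{scales}
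\end{equation}

We first bound $\Gamma$. Claim 3 with $t=2^{-j}$ gives
$\vol\{2^{-j}\le\delta\le2^{-j+1}\}\lesssim4^{-js}$.
Summing, we get $\vol\{0<\delta\le t\}\lesssim t^{2s}$ for $t\le1$.
For $t\ge1$ this volume is $\lesssim t^d$, because $S$ is bounded.
As $2s\le d$, it follows that
\[\vol\{0<\delta\le2^lh\}\lesssim2^{ld}h^{2s}\qquad(l\ge0,\ 0<h\le1).\]
Since $S$ is closed, its complement is $\{\delta>0\}$. Thus
\begin{equation}
\Gamma(h)\lesssim\sum_{l\ge0}2^{-2ld}\,2^{ld}h^{2s}\lesssim h^{2s}.\label{Gamma}
\end{equation}

Next, let $J\ge1$ be an integer, to be chosen below. Put
\[\psi_J(t):=\min\{4^Jt^2,1\}\quad(0\le t\le1),\qquad\psi_J(t):=0\quad(t>1).\]
If $\|\xi\|\le2^j$, then $|\chi(h_j\xi)|\ge1/2$ by (\ref{chi}) and (\ref{scales}), so that
$|\hat f|\le2|\hat g_j|+2|\hat g_j-\widehat{f_{h_j}}|$ at $\xi$.
Plancherel's theorem, Claim 4, (\ref{scales}) and (\ref{Gamma}) now yield
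\begin{align}
\int\psi_J(2^{-j}\|\xi\|)\,|\hat f(\xi)|^2d\xi
&\le8\cdot4^{J-j}\|\nabla g_j\|_2^2+8\|g_j-f_{h_j}\|_2^2\nonumber\\
&\le K_0\left\{4^J4^{-js}+A(2^{-j})\right\}.\label{key}
\end{align}
Here we used $A(h_j)\asymp A(2^{-j})$. The constant $K_0$ depends on neither $j$ nor $J$.

For every $t>0$,
\begin{equation}
\sum_{i\ge0}\kappa(2^{-i}t)\le3\min\{t^2,1\},\qquad
\sum_{i\ge0}\psi_J(2^{-i}t)\ge J\min\{t^2,1\}.\label{sums}
\end{equation}
Indeed, the first sum splits into at most two geometric series with ratio $1/4$.
In the second sum, if $t\le1$, each of the first $J$ terms is at least $t^2$.
If $t>1$, there are $J$ indices with $2^{-J}<2^{-i}t\le1$, and each contributes $1$.

For an integer $N\ge0$, put
\[W_N:=\int\min\{4^{-N}\|\xi\|^2,1\}\,|\hat f(\xi)|^2d\xi\le\|f\|_2^2<\infty.\]
Summing (\ref{key}) over $j\ge N$ and using (\ref{sums}) with $t=2^{-N}\|\xi\|$, we obtain
\[J\,W_N\le\frac{K_04^J}{1-4^{-s}}\,4^{-Ns}+3K_0W_N.\]
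Now fix $J\ge3K_0+1$. Then $W_N\lesssim4^{-Ns}$.
Finally, $|\exp(iv\cdot\xi)-1|\le\min\{\|v\|\|\xi\|,2\}$, so Plancherel's theorem gives
\[\omega(2^{-N})^2\le4W_N\lesssim4^{-Ns}.\]
Since $\omega$ is nondecreasing, (c) follows.\done

\section{Proof of Corollary}
We use the following standard fact (see Leoni, 2017).
A function $u\in L_1(\R^d)$ has bounded variation if and only if $\|u(\cdot+v)-u\|_1=O(\|v\|)$.
The set $S$ has finite perimeter when $1_S$ has bounded variation.

(i) For a uniform design, $\|f(\cdot+v)-f\|_2^2=\vol(S)^{-2}\|1_S(\cdot+v)-1_S\|_1$. Apply Theorem 1.

(ii) In the first case, $\|f(\cdot+v)-f\|_2^2\le\|f\|_\infty\|f(\cdot+v)-f\|_1\lesssim\|v\|$.
In the second case, we split the integral according to whether both or only one of $x$ and $x+v$ lie in $S$.
This gives $\omega(t)^2\lesssim t^{2p-2}+t$. So (c) holds in both cases.

(iii) On $[0,1]^d$ take
\[f(x)=1+\frac14\sum_{j\ge1}j^{-2}\cos(2^{j+1}\pi x^{(1)}).\]
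The integral of $f$ against $\cos(2^{j+1}\pi x^{(1)})$ is $j^{-2}/8$.
It changes sign when $f$ is translated by $v=(2^{-j-1},0,\dots,0)$. Hence
\[j^{-2}/4\le\|f(\cdot+v)-f\|_1\le\sqrt2\,\omega(2^{-j-1}),\]
and (c) fails for every $p>1$.

(iv) Starting at $0$, place $\lceil2^j/j^2\rceil$ adjacent cells of length $2^{-j}$ on the line, successively for $j=1,2,\dots$.
Their total length $b$ is finite.
Remove the open middle half of every cell from $[0,b]$, and call the remaining set $S_1$.
Let $\mu$ be uniform on $S_1\times[0,1]^{d-1}$.
An interval centered in $S_1$ meets each cell in a set of which at least a quarter belongs to $S_1$. So $\mu$ is regular.

For $t\le1/16$, choose $j$ with $8t\le2^{-j}<16t$.
Each gap of the $j$-th stage contributes volume at least $2t$ to $\{t\le\delta\le2t\}$, so this set has volume $\gtrsim j^{-2}$.
For $t>1/16$ its volume is $\gtrsim1$.
Claim 3 with $t=Mh$, where $h\ge n^{-1/d}$, now gives $T_{n,k}\gtrsim h^2(\log n)^{-2}$.
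The assertion follows from (\ref{low}) and $(nh^d)^{-1}+h^2\ge n^{-2/(2+d)}$.\done

\section{Proof of Theorem 2}
The distance to the neighbors now depends on the location. For $x\in S$, put
\[\ell:=h^{d/(d+\alpha)},\qquad t_x:=\tau(x)+\ell,\qquad r_x:=h\,t_x^{-\alpha/d}.\]
Note that $r_x\le\ell\le t_x$.

\head{Claim 5}
For the designs of Theorem 2, we have $\mu\{\tau\le t\}\asymp\min\{t,1\}^{\alpha+1}$ for $t>0$, and
\[\E\|V_x\|^{2p}\lesssim r_x^{2p},\qquad\|\beta(x)\|\lesssim r_x^2/t_x\qquad(x\in S).\]
Moreover, there is a constant $\eta\in(0,1)$ such that $\|\beta(x)\|\gtrsim\ell$ whenever $x\in S$ and $\tau(x)\le\eta\ell$.

\medskip
The claim gives $T_{n,k}\gtrsim\ell^{\alpha+3}=h^{2p^*}$. By (\ref{low}),
\[R_{n,k}\gtrsim(nh^d)^{-1}+h^{2p^*}\gtrsim n^{-2p^*/(2p^*+d)}\]
for every $k$. Hence (b) fails for $p>p^*$.

Now let $p\le p^*$, which means that $\varepsilon:=\alpha+3-2p(\alpha+d)/d\ge0$. By Claim 5 and $r_x\le\ell$,
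\[\E\|V_x\|^{2p}+\|\beta(x)\|^2\lesssim h^{2p}\,t_x^{-2p\alpha/d}\left(1+\ell^{4-2p}t_x^{-2}\right).\]
Divide $S$ into the layers $\{t\le t_x<2t\}$, where $t=2^i\ell\le D+1$ and $i\ge0$.
Such a layer has mass $\lesssim t^{\alpha+1}$. So (\ref{up}) gives
\[R_{n,k}\lesssim\frac1k+h^{2p}\sum_tt^\varepsilon\left\{t^{2p-2}+(\ell/t)^{4-2p}\right\}.\]
The first part of the sum is bounded uniformly in $\ell$ because $p>1$.
The second part is bounded because $p<2$ or $\varepsilon>0$.
Thus $R_{n,k}\lesssim k^{-1}+h^{2p}$, which gives (a) and hence (b).\done

\vspace{3ex}

\noindent{\bf\Large Appendix}

\appendix

\section{Proof of Claim 1}
For fixed $x$, ties have probability zero.
Given $X_1=x+v$, this point is among the $k$ nearest exactly when at most $k-1$ other inputs lie in $B(x,\|v\|)$.
By exchangeability, $V_x$ has the stated density with
\[w(u):=\frac nk\,\Prob(N_u\le k-1),\]
where $N_u$ is binomial with parameters $n-1$ and $u$.
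(This formula is standard; see, for example, Gy\"orfi et al., 2026, Section 2.1.)
Since $F_x$ is continuous, $F_x(\|X_1-x\|)$ is uniform on $[0,1]$.
It follows that $U:=F_x(\|V_x\|)$ has density $w$.

Markov's inequality and $1-\exp(-1/k)\ge1/(2k)$ give
\[\Prob(N_u\le k-1)\le\E\exp\left(1-\frac{N_u}k\right)\le\exp\left(1-\frac{(n-1)u}{2k}\right)\le5\exp\left(-\frac{nu}{2k}\right).\]
This is (\ref{w}).

Let $\mu$ be regular. Almost surely $\delta(x)\le\|V_x\|\le\delta(x)+D$.
Applying (\ref{reg}) at a point of $S$ nearest to $x$, we get $U\ge a(\|V_x\|-\delta(x))^d$.
With (\ref{w}), this proves the upper bound in (\ref{mom}).
The density of $V_x$ is $\lesssim h^{-d}$, so $\|V_x\|\gtrsim h$ with probability at least $1/2$.
With $\|V_x\|\ge\delta(x)$, this proves the lower bound.\done

\section{Proof of Claim 2}
Fix $x\in S$ and let $\bar V_x:=k^{-1}\sum_{i\le k}(X_{i,x}-x)$, so that $\E\bar V_x=\beta(x)$.
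For $1<p\le2$, the mean value theorem gives
\[|m(x+v)-m(x)-\nabla m(x)\cdot v|\le\sqrt d\,C\|v\|^p.\]
Conditioning on the inputs and using Jensen's inequality, we find
\[\E(m_n(x)-m(x))^2\le\frac{\sigma^2}k+2L^2\E\|\bar V_x\|^2+2dC^2\E\|V_x\|^{2p}.\]
Let $\bar V_x'$ be obtained by replacing $X_1$ with an independent copy $X_1'$.
Both sets of neighbors contain the $k-1$ points of $X_2,\dots,X_n$ closest to $x$. Hence $\|\bar V_x-\bar V_x'\|\le D/k$.
The difference is zero unless $X_1$ or $X_1'$ is selected, which has probability at most $2k/n$.
The Efron--Stein inequality, applied to each coordinate, gives
\[\E\|\bar V_x\|^2-\|\beta(x)\|^2\le\frac n2\,\E\|\bar V_x-\bar V_x'\|^2\le\frac{D^2}k.\]
This proves (\ref{up}).

For the lower bounds, take independent Gaussian noise of variance $\sigma^2$. For every $m$ satisfying (III),
\begin{equation}
R_{n,k}\ge\frac{\sigma^2}k+\int\{\E\,m(x+V_x)-m(x)\}^2\mu(dx).\label{test}
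\end{equation}
Averaging over the functions $m(x)=Lx^{(i)}$, $1\le i\le d$, proves (\ref{low}).

In view of (\ref{mom}), it remains to show $R_{n,k}\gtrsim h^{2p}$ for regular designs. The following lemma will also be used for Claims 3 and 5.

\head{Lemma}
Suppose that a random vector $Z$ in $\R^d$ has density at most $K$ and that $\E\|Z\|\le K$.
Then there is $c>0$, depending only on $K$ and $d$, such that for every unit vector $e$,
\[\E|e\cdot Z|\ge\E\{1-\cos(e\cdot Z)\}\ge c.\]

\noindent(Proof of Lemma)
The first inequality holds pointwise.
Choose $c$ so small that the set $\{\|z\|\le4K:1-\cos(e\cdot z)<2c\}$ has volume at most $1/(4K)$. This volume does not depend on $e$.
The vector $Z$ lies in this set with probability at most $1/4$, and $\Prob(\|Z\|>4K)\le1/4$.
So $1-\cos(e\cdot Z)\ge2c$ with probability at least $1/2$, and the lemma follows.

\medskip
Since $h\le1$ and $1<p\le2$, the functions $c_0h^p\cos(x^{(1)}/h)$ and $c_0h^p\sin(x^{(1)}/h)$ satisfy (III) with $c_0:=\min\{C/2,L\}$.
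Their squared biases at $x\in S$ add up to
\[c_0^2h^{2p}\left|1-\E\exp(iV_x^{(1)}/h)\right|^2\ge c_0^2h^{2p}\left[\E\{1-\cos(V_x^{(1)}/h)\}\right]^2.\]
By Claim 1, the Lemma applies to $V_x/h$, uniformly in $x\in S$, $n$ and $k$.
So the right side is $\gtrsim h^{2p}$, and (\ref{test}) completes the proof.\done

\section{Proof of Claim 3}
On every line that meets $S$, the function $\delta$ is $1$-Lipschitz, takes the value $0$, and is unbounded.
So it lies in $[t,2t]$ on a set of length at least $t$.
We integrate over the lines parallel to the first axis. Since $\vol(S)>0$, this gives the first inequality.

For the second inequality, let $t\le\delta(x)\le2t$. Let $y$ be a point of $S$ nearest to $x$, and put $e:=(y-x)/\delta(x)$.
For $z\in S$, expanding $\|z-x\|^2\ge\delta(x)^2$ gives
\[e\cdot(z-y)\ge-\frac{\|z-y\|^2}{2\delta(x)}\ge-\frac{\|z-y\|^2}{2Mh}.\]
Let $0<\eta\le\min\{1,D\}$ and $y'\in S\cap B(y,\eta h)$. Taking $z=y'+V_{y'}$, we obtain
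\[e\cdot V_{y'}\ge-\eta h-\frac{(h+\|V_{y'}\|)^2}{2Mh}.\]
By (\ref{mom}), the negative part of $e\cdot V_{y'}$ has mean at most $(\eta+K_1/M)h$.
By the Lemma, $\E|e\cdot V_{y'}|\ge ch$. Here $K_1$ and $c$ depend only on $\mu$.
Choose $\eta$ and $M$ so that $\eta+K_1/M\le c/4$. Then
\[e\cdot\beta(y')=\E|e\cdot V_{y'}|-2\E(e\cdot V_{y'})^-\ge ch/2.\]
Since $B(y,\eta h)\subset B(x,3t)$, condition (\ref{reg}) gives
\[\int_{B(x,3t)}\|\beta\|^2d\mu\ge(ch/2)^2\,a(\eta h)^d.\]
Integrating over $x$ and using Fubini's theorem, we conclude that
\[h^{d+2}\,\vol\{t\le\delta\le2t\}\lesssim\nu_d(3t)^d\,T_{n,k}.\]
\done

\section{Proof of Claim 4}
Consider the expected squared distance to the empirical measure, in the sense of Chazal et al.\ (2011):
\[\Phi(x):=\E\|V_x\|^2=\E\min_{\substack{G\subset\{1,\dots,n\}\\ \sharp G=k}}\frac1k\sum_{i\in G}\|X_i-x\|^2.\]
On bounded sets, the minimum is Lipschitz in $x$ with a nonrandom constant.
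For fixed $x$, the minimizing set is almost surely unique, and then the minimum has gradient $-2\bar V_x$ at $x$.
So $\Phi$ is locally Lipschitz, and dominated convergence gives
\[\nabla\Phi=-2\beta.\]
Let $U$ have density $w$, and put
\[\theta:=\E(U/\nu_d)^{2/d},\qquad g:=(\theta/\Phi)^{d/2}.\]
By (\ref{w}) we have $\theta\asymp h^2$, and by (\ref{mom}) we have $\Phi\asymp(h+\delta)^2$. Hence $g$ is locally Lipschitz, and
\[g\asymp(1+\delta/h)^{-d},\qquad\nabla g=d\,g\,\beta/\Phi.\]
In particular $g\in L_2(\R^d)$.

\emph{Outside $S$.}
Since $\|\beta\|\le\Phi^{1/2}$, we have $h\|\nabla g\|\lesssim g$.
Also $f_h\lesssim g$, because $f_h$ is bounded and vanishes where $\delta>h$.
So the integrals of $h^2\|\nabla g\|^2$ and $(g-f_h)^2$ over $\R^d\setminus S$ are $\lesssim\Gamma(h)$.

\emph{The gradient on $S$.}
Here $h\|\nabla g\|\lesssim\|\beta\|/h$.
By (\ref{reg}) and Lebesgue's differentiation theorem, $f\ge a/\nu_d$ almost everywhere on $S$. Thus
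\[h^2\int_S\|\nabla g\|^2dx\lesssim h^{-2}T_{n,k}.\]

\emph{The approximation on $S$.}
Fix $x\in S$ and put $\rho:=\|V_x\|\le D$.
By Claim 1, the variable $F_x(\rho)=\nu_d\rho^df_\rho(x)$ has density $w$. Hence $\theta=\E\{\rho^2f_\rho(x)^{2/d}\}$, that is,
\[g(x)^{2/d}=\frac{\E\{\rho^2f_\rho(x)^{2/d}\}}{\E\rho^2}.\]
The numbers $f_r(x)$ with $0<r\le\max\{D,1\}$ lie in a fixed compact subinterval of $(0,\infty)$, and therefore so does $g(x)$.
On that interval, the map $y\mapsto y^{2/d}$ is bi-Lipschitz.
By (\ref{reg}) and Claim 1, the density of $\rho/h$ at $\lambda$ is $\lesssim\lambda^{d-1}\exp(-a\lambda^d/2)$. It follows that
\begin{align*}
|g(x)-f_h(x)|&\lesssim h^{-2}\,\E\{\rho^2|f_\rho(x)-f_h(x)|\}\\
&\lesssim\int_0^\infty\lambda^{d+1}\exp(-a\lambda^d/2)\,|f_{\lambda h}(x)-f_h(x)|\,d\lambda.
\end{align*}
The weight in the last integral does not depend on $x$.
From (\ref{chi}) we get
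\[|\chi(\lambda\xi)-\chi(\xi)|\lesssim(\lambda+\lambda^{-1})\,\kappa(\|\xi\|)^{1/2},\]
so $\|f_{\lambda h}-f_h\|_2\lesssim(\lambda+\lambda^{-1})A(h)^{1/2}$ by Plancherel's theorem.
Minkowski's inequality now gives $\int_S(g-f_h)^2dx\lesssim A(h)$.\done

\section{Proof of Claim 5}
We may assume that $B(0,2r_0)\subset S$ for some $r_0>0$.
The function $\tau$ is $1$-Lipschitz on $\R^d$ and concave on $S$. For $0<t<r_0$,
\[S\setminus(1-t/D)S\ \subset\ \{x\in S:\tau(x)\le t\}\ \subset\ S\setminus(1-t/r_0)S.\]
So the middle set has volume $\asymp t$.
The same then holds for its part where $\tau>c't$, if the constant $c'$ is small.
This proves $\mu\{\tau\le t\}\asymp\min\{t,1\}^{\alpha+1}$.

Let $x\in S$, $0<r\le D$ and $\lambda:=r/D$.
The ball $(1-\lambda)x+\lambda B(0,r_0)$ lies in $B(x,r)$.
On this ball, concavity gives $\tau\ge(1-\lambda)\tau(x)+\lambda r_0\gtrsim\tau(x)+r$. Hence
\[F_x(r)\gtrsim r^d(\tau(x)+r)^\alpha.\]
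If $\tau(x)\le\ell$, then $r_x\asymp t_x\asymp\ell$. Otherwise $\tau(x)\asymp t_x$.
In both cases $\tau(x)+r\gtrsim t_x$ for $r\ge r_x$.
Since $h^d=r_x^dt_x^\alpha$, the bound (\ref{w}) gives a constant $c_1>0$ with
\begin{equation}
w(F_x(r))\lesssim r_x^{-d}\,t_x^{-\alpha}\exp\{-c_1(r/r_x)^d\}\qquad(0\le r\le D).\label{w2}
\end{equation}
Moreover,
\begin{equation}
f(x+v)\lesssim t_x^\alpha(1+\|v\|/r_x)^\alpha.\label{f2}
\end{equation}
Thus the density of $V_x/r_x$ at $z$ is $\lesssim(1+\|z\|)^\alpha\exp(-c_1\|z\|^d)$.
This proves the moment bound. For $\tau(x)\le\ell$, it also gives $\|\beta(x)\|\lesssim r_x\asymp r_x^2/t_x$.

If $\tau(x)>\ell$, then
\[|f(x+v)-f(x)|\lesssim t_x^{\alpha-1}\|v\|\,(1+\|v\|/r_x)^\alpha.\]
For $\|v\|\le\tau(x)/2$, this follows from the Lipschitz continuity of $\phi$ and $\tau$.
For larger $v$, it follows from (\ref{f2}), because then $\|v\|\ge t_x/4$.
The identity (\ref{odd}) holds for every design. Inserting the last bound and (\ref{w2}) into it, we get $\|\beta(x)\|\lesssim r_x^2/t_x$.

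Finally, let $\tau(x)\le\eta\ell$ with $\eta<1$.
Let $e$ be the inner unit normal of a supporting hyperplane of $S$ at a boundary point nearest to $x$. Then $e\cdot V_x\ge-\eta\ell$.
The Lemma, applied to $V_x/\ell$, gives $\E|e\cdot V_x|\ge c\ell$ with $c$ independent of $\eta$.
Hence $e\cdot\beta(x)\ge(c-2\eta)\ell$, and it suffices to take $\eta\le c/4$.\done

\section*{References}
\begin{description}
\item Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 608--633.
\item Ayano, T. (2011a). Rates of convergence for nearest neighbor estimators with the smoother regression function. arXiv:1102.5633.
\item Ayano, T. (2011b). The lower bound for the nearest neighbor estimators with $(p,C)$-smooth regression functions. \emph{IEICE Trans. Inf. Syst.} E94-D, 2244--2249.
\item Biau, G., Chazal, F., Cohen-Steiner, D., Devroye, L. and Rodr\'iguez, C. (2011). A weighted $k$-nearest neighbor density estimate for geometric inference. \emph{Electron. J. Stat.} 5, 204--237.
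\item Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. arXiv:1407.0067.
\item Chazal, F., Cohen-Steiner, D. and M\'erigot, Q. (2011). Geometric inference for probability measures. \emph{Found. Comput. Math.} 11, 733--751.
\item Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. \emph{Bernoulli} 22; arXiv:1409.0733.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Gy\"orfi, L., Pestov, V. G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.
\item Leoni, G. (2017). \emph{A First Course in Sobolev Spaces}, 2nd ed. American Mathematical Society.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
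\item Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.
\item Zhao, P. and Lai, L. (2019). Minimax rate optimal adaptive nearest neighbor classification and regression. arXiv:1910.10513.
\end{description}

\end{document}
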